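\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\calA}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\frakA}{\mathfrak A}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
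\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Limits of optimization-based control by interconnection for port-Hamiltonian PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study how far a recent control-by-interconnection scheme, which realizes model predictive control (MPC) by a fast primal-dual gradient flow, extends to partial differential equations. We consider linear, lossless, exactly controllable plants with a bounded input operator, an exact prediction model, and the energy as state cost. Without control constraints, both the optimizer and the exact MPC loop are then exponentially stable. Nevertheless, for a Timoshenko beam with equal wave speeds and a small control weight, \emph{every} sufficiently fast optimizer is destabilizing, with a growth rate bounded away from zero. For constant-coefficient hyperbolic systems on the circle with one unconstrained distributed input, we prove that fast optimization is stabilizing for all horizons and weights if and only if the system is strictly hyperbolic. The instability persists under control constraints, and it shows that the known threshold on the optimizer speed has the optimal order for Fourier--Galerkin discretizations. Finally, whenever the plant generator is unbounded, classical solutions of the unconstrained closed loop cannot decay uniformly faster than $t^{-1/2}$. For large control weights, this rate is attained at every optimizer speed.
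\end{abstract}

\maketitle

\section{Introduction}
Model predictive control (MPC) computes a feedback by solving a finite-horizon optimal control problem at the current state of the plant \cite{GrunPann}. If the plant is governed by a partial differential equation (PDE), an exact solution is rarely available in real time, and it is natural to let the optimization algorithm run alongside the plant. In finite dimensions, such suboptimal schemes are well understood, see \cite{Diehl,Zanelli} for real-time iterations, \cite{Yoshida} for instant MPC and \cite{DiGregorio} for an analysis by time-scale separation. A guiding principle is that a convergent optimizer inherits the stability of exact MPC once it is fast enough.

For port-Hamiltonian systems (pHs), this principle was established by Preuster, Gernandt and Schaller \cite{PGS}. Their controller is the primal-dual gradient flow of the continuous-time optimal control problem, run at speed $1/\varepsilon$. They show that the flow converges exponentially \cite[Thm.~4.2]{PGS}. If exact MPC admits a suitable Lyapunov function, they further obtain local asymptotic stability of the interconnection for all $\varepsilon$ below an explicit threshold $\varepsilon^\star$ \cite[Thm.~5.4]{PGS}. The plant is finite-dimensional, and the treatment of PDE plants is named as a main motivation for working in function space. An earlier, power-preserving coupling with finite-dimensional plants is due to \cite{GS}, and the flow itself is studied further in \cite{Schaft,IftimeSchaft}.

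In infinite dimensions, time-scale separation is delicate. It is valid for classes of fast infinite-dimensional systems coupled to a slow ODE \cite{Arias,Marx}. It may fail if a slow transport or wave equation is coupled through its boundary to a fast ODE \cite{TangMazanti,CerpaPrieur}, a high-frequency effect akin to destabilization by small delays \cite{DLP,LRW}. These counterexamples do not decide the question for the scheme of \cite{PGS} with distributed control. There, the coupling operators are bounded, and the fast subsystem cannot be chosen freely: it is passive, and it is built from the model of the plant.

In this paper, we show that the principle fails for this scheme in a particularly favorable setting, and we locate the boundary between success and failure for a class of hyperbolic pHs. The mechanism is as follows. A wave with wave number $k$ and characteristic speed $c$ excites the optimizer at the frequency $\theta=\varepsilon kc$. However small $\varepsilon$ is, the plant therefore probes the whole frequency response $G(i\theta)$ of the optimizer, whereas exact MPC only involves $G(0)$. If $c$ is a simple speed, $G(i\theta)$ acts on short waves as a scalar, and passivity yields damping. If $c$ is a multiple speed, it acts as a matrix. We prove that underactuation and a small control weight then turn the damping into amplification.

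\noindent\textbf{Contributions and outline.}
Throughout, the plant is linear, lossless and exactly controllable, with a bounded input operator. The prediction model is exact and the state cost is the energy. Control constraints are absent unless stated otherwise. After describing the plant and the optimizer in Sections~\ref{sec:prelim}--\ref{sec:open}, we verify that exact MPC is exponentially stabilizing for every horizon $t_f$ and control weight $\alpha$ (Theorem~\ref{thm:reduced}). We then obtain three results.

First, if the plant generator is unbounded, no choice of $(t_f,\alpha,\varepsilon)$ makes classical solutions decay uniformly faster than $t^{-1/2}$. For large $\alpha$, this rate is attained for \emph{all} $\varepsilon>0$ (Theorem~\ref{thm:rate}). Polynomial decay under dynamic feedback is familiar for passive interconnections, see, e.g., \cite{Wehbe,Paunonen}. The present coupling is not power-preserving, so that even boundedness of solutions requires an argument.

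Second, and this is the main result, we consider one-dimensional hyperbolic pHs with constant coefficients and periodic or reflecting boundary conditions. If some characteristic direction is not directly actuated and $\alpha$ is small, the closed loop has exponentially growing solutions for all small $\varepsilon$. If the system is strictly hyperbolic, it is stable with rate $t^{-1/2}$ for all $t_f,\alpha$ and all small $\varepsilon$. For one distributed input, these two cases are complementary (Theorem~\ref{thm:main}).

Third, the instability persists under control constraints. For the truncation of such a plant to wave numbers at most $N$, which is covered by \cite{PGS}, the true stability threshold has the same order $1/N$ as the guaranteed threshold $\varepsilon^\star$ (Corollary~\ref{cor:constraints}). Section~\ref{sec:example} applies the results to the Timoshenko beam.

\section{Preliminaries and lossless pHs}\label{sec:prelim}
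We first recall three results from semigroup theory and then specify the plants under consideration.

\subsection{Notation and operator-theoretic preliminaries}
Hilbert spaces are complex, real systems being complexified, and inner products are linear in the first argument. We write $\Cp=\{z\in\CC:\re z\ge0\}$ and $\jb z=1+|z|$. The letters $c,C$ denote positive constants that may change from line to line. Let $\frakA$ generate a $C_0$-semigroup on a Hilbert space $Z$.
\begin{enumerate}
\item[(S1)] If $t\mapsto e^{t\frakA}\Psi$ is square integrable on $(0,\infty)$ for every $\Psi\in Z$, the semigroup is exponentially stable \cite{Datko}.
\item[(S2)] If the open right half-plane lies in the resolvent set of $\frakA$ and, for every $\Psi\in Z$,
\[
\sup_{\sigma>0}\ \sigma\int_\R\|(\sigma+i\omega-\frakA)^{-1}\Psi\|^2+\|(\sigma+i\omega-\frakA^*)^{-1}\Psi\|^2\dd\omega<\infty,
\]
then the semigroup is bounded \cite{Gomilko,ShiFeng}.
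\item[(S3)] If the semigroup is bounded, $i\R$ lies in the resolvent set and $\|(i\omega-\frakA)^{-1}\|\le C\jb\omega^2$, then $\|e^{t\frakA}\frakA^{-1}\|=O(t^{-1/2})$ as $t\to\infty$ \cite[Thm.~2.4]{BT}.
\end{enumerate}

\subsection{Lossless pHs}
Let $X,U$ be Hilbert spaces, let $A:X\supset\dom A\to X$ be skew-adjoint and let $B\in L(U,X)$. The plant is the \emph{lossless pHs} $\dot x_p=Ax_p+Bu_p$ with Hamiltonian $\frac12\|x_p\|^2$.

\begin{assumption}\label{ass:hautus}
There is $C>0$ such that
\[
\|v\|^2\le C\bigl(\|(i\omega-A)v\|^2+\|B^*v\|^2\bigr),\qquad \omega\in\R,\ v\in\dom A.
\]
\end{assumption}
This Hautus condition is equivalent to exact controllability in some finite time \cite[Sec.~6.6]{TW}, and to exponential stability of the semigroup generated by $A-BB^*$ \cite{Liu}. In other words, we assume that damping injection stabilizes the plant exponentially.

\begin{defn}\label{def:hyp}
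Let $P_1\in\R^{n\times n}$ be symmetric and invertible, $P_0\in\R^{n\times n}$ skew-symmetric and $B_0\in\R^{n\times m}$. We call
\begin{equation}\label{eq:hyp}
\partial_tx_p(t,\zeta)=P_1\partial_\zeta x_p(t,\zeta)+P_0x_p(t,\zeta)+B_0u_p(t,\zeta)
\end{equation}
a \emph{hyperbolic pHs} with $m$ distributed inputs in either of the following settings.
\begin{enumerate}
\item[i)] \emph{Periodic case:} $X$ and $U$ consist of the $2\pi$-periodic $L^2$-functions with values in $\CC^n$ and $\CC^m$, respectively.
\item[ii)] \emph{Reflecting case:} $\Sigma$ is a diagonal matrix with entries $\pm1$ such that $\Sigma P_1=-P_1\Sigma$, $\Sigma P_0=P_0\Sigma$ and $\Sigma B_0=B_0$, and the spaces in i) are restricted by $x_p(-\zeta)=\Sigma x_p(\zeta)$ and $u_p(-\zeta)=u_p(\zeta)$.
\end{enumerate}
The system is \emph{strictly hyperbolic} if all eigenvalues of $P_1$ are simple.
\end{defn}
Case ii) describes \eqref{eq:hyp} on $(0,\pi)$ with $(I-\Sigma)x_p=0$ at both ends. Fourier series split $X$ orthogonally into modes, indexed by $k\in\mathbb Z$ in case i) and by $k\in\mathbb N_0$ in case ii). Each mode is a copy of $\CC^n$, except that in case ii) the mode $k=0$ is $\ker(I-\Sigma)$. On the $k$-th mode, $A$ and $B$ act as $A_k=ikP_1+P_0$ and $B_0$.

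Let $c_j$ be the distinct eigenvalues of $P_1$ and $Q_j$ the corresponding orthogonal eigenprojections. Fix $\gamma>0$ with $|c_j-c_l|\ge\gamma$ for $j\neq l$. The \emph{characteristic blocks} are the finite-dimensional lossless pHs on $\ran Q_j$ given by
\[
A^{(j)}=Q_jP_0|_{\ran Q_j},\qquad B^{(j)}=Q_jB_0 .
\]
We will use the following observation twice. Consider a sequence of triples $(k,s,v)$, with $|k|\to\infty$, $s\in\CC$ and $\|v\|=1$, along which $(s-A_k)v$ is bounded. Then $(s-ikc_l)Q_lv$ is bounded for every $l$. Along a subsequence, $\|Q_jv\|\ge n^{-1/2}$ for a fixed $j$, and hence
\begin{equation}\label{eq:branch}
s-ikc_j\ \text{ is bounded},\qquad (I-Q_j)v\to0 .
\end{equation}

\begin{lem}\label{lem:hautus}
A hyperbolic pHs satisfies Assumption~\ref{ass:hautus} if and only if all modes $(A_k,B_0)$ and all characteristic blocks $(A^{(j)},B^{(j)})$ are controllable.
\end{lem}
\begin{proof}
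Each of these pairs is controllable if and only if no eigenvector of its skew-adjoint system matrix lies in $\ker B_0^\top$. For the modes, this is clearly necessary. If $0\ne v\in\ran Q_j\cap\ker B_0^\top$ and $A^{(j)}v=i\nu v$, set
\[
v_k=v-\tfrac1{ik}\textstyle\sum_{l\ne j}(c_l-c_j)^{-1}Q_lP_0v .
\]
Then $(ikc_j+i\nu-A_k)v_k$ and $B_0^\top v_k$ are $O(1/k)$, so Assumption~\ref{ass:hautus} fails.

Conversely, if the assumption fails, there is a sequence $(k,\omega,v)$ with $\|v\|=1$, $(i\omega-A_k)v\to0$ and $B_0^\top v\to0$. If $k$ is bounded along a subsequence, a limit point of $v$ is an eigenvector of some $A_k$ in $\ker B_0^\top$. Otherwise, we use \eqref{eq:branch} and apply $Q_j$ to see that a limit point of $v$ is an eigenvector of $A^{(j)}$ in $\ker B_0^\top$.
\end{proof}

\section{Optimal control and primal-dual gradient dynamics}\label{sec:ocp}
We now write down the controller of \cite{PGS}, with $\R^n$ replaced by $X$. Given $t_f>0$, let
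\[
\calX=L^2(0,t_f;X),\qquad \calY=\{x\in\calX: e^{-\tau A}x(\tau)\in H^1(0,t_f;X)\},\qquad \D x=e^{\tau A}\tfrac{\mathrm d}{\mathrm d\tau}\bigl(e^{-\tau A}x\bigr).
\]
Thus $\D$ realizes $\frac{\mathrm d}{\mathrm d\tau}-A$. As $e^{\tau A}$ is unitary, $\frac{\mathrm d}{\mathrm d\tau}\langle x,\lambda\rangle_X=\langle \D x,\lambda\rangle_X+\langle x,\D\lambda\rangle_X$ for $x,\lambda\in\calY$. For $\alpha>0$ and a closed convex set $\mathbb U\subset U$ containing $0$, the optimal control problem reads
\begin{equation}\label{eq:ocp}
\min\int_0^{t_f}\tfrac12\|x(\tau)\|^2+\tfrac\alpha2\|u(\tau)\|^2\dd\tau\quad\text{s.t.}\quad \D x=Bu,\quad x(0)=x_0,\quad u(\tau)\in\mathbb U .
\end{equation}
The constraint operator $\calA x=(\D x,x(0))$, with domain $\calY$, is unitarily equivalent to the one for $A=0$. Hence it has a bounded inverse whose norm depends only on $t_f$, and
\[
\calA^*(\lambda,\lambda_0)=-\D\lambda,\qquad \dom\calA^*=\{(\lambda,\lambda_0)\in\calY\times X:\lambda(0)=\lambda_0,\ \lambda(t_f)=0\}.
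\]
The optimizer state is $w=(x,\lambda,\lambda_0)\in\calW=\calX\times\calX\times X$. With $\Pi$ the projection onto $\mathbb U$, the interconnection of \cite[Sec.~5]{PGS} is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x_p&=Ax_p+B\,\Pi(\tfrac1\alpha B^*\lambda_0),\\
\varepsilon\dot w&=\calS(w)-\iota_3x_p,
\end{aligned}
\qquad
\calS(w)=\begin{bmatrix}\D\lambda-x\\ \D x-B\,\Pi(\frac1\alpha B^*\lambda)\\ x(0)\end{bmatrix},\qquad \iota_3x_p=\begin{bmatrix}0\\0\\x_p\end{bmatrix},
\end{equation}
where $\dom\calS=\calY\times\dom\calA^*$. Its right-hand side is a globally Lipschitz perturbation of a skew-adjoint operator, so mild solutions exist globally and are unique. The equation $\calS(w)=\iota_3x_0$ is the optimality system of \eqref{eq:ocp}. Setting $\varepsilon=0$ therefore gives the exact MPC loop.

Until Section~\ref{sub:constraints}, we take $\mathbb U=U$. Then $\calS$ is linear, and we abbreviate $R=\frac1\alpha BB^*$. The next lemma is the linear case of \cite[Thm.~4.2]{PGS}, whose proof carries over.

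\begin{lem}\label{lem:S}
The operator $\calS$ generates an exponentially stable semigroup on $\calW$.
\end{lem}
\begin{proof}
Write $p=(\lambda,\lambda_0)$ and $W=\frac12\|w\|^2+\rho\re\langle x,\calA^{-1}p\rangle$. Along classical solutions of $\dot w=\calS w$,
\[
\dot W\le-(1-\rho)\|x\|^2-\rho\|p\|^2+\rho\|\calA^{-1}\|(1+\|R\|)\|x\|\|p\|.
\]
For small $\rho>0$, the functional $W$ is equivalent to $\|w\|^2$ and $\dot W\le-cW$.
\end{proof}

\section{Frequency response of the open-loop primal-dual gradient dynamics}\label{sec:open}
By Lemma~\ref{lem:S}, the transfer function $G(z)=\iota_3^*(z-\calS)^{-1}\iota_3$ of the optimizer is holomorphic in a neighborhood of $\Cp$. We analyze it by means of the boundary value problem
\begin{equation}\label{eq:bvp}
\D\lambda=(z+1)x,\qquad \D x=(z+R)\lambda,\qquad\lambda(0)=\xi,\qquad\lambda(t_f)=0 .
\end{equation}

\begin{lem}\label{lem:M}
For $z\in\Cp$ and $\xi\in X$, problem \eqref{eq:bvp} has a unique solution $(x,\lambda)\in\calY^2$. The operator $M(z)\xi\coloneqq-x(0)$ satisfies
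\begin{equation}\label{eq:M}
\|\xi\|^2+\|M(z)\xi\|^2+\|\lambda\|_\calX^2\le C\re\langle M(z)\xi,\xi\rangle .
\end{equation}
In particular, $\|M(z)\|\le C$. Moreover, $G(z)=(z+M(z))^{-1}$ and
\begin{equation}\label{eq:G}
c\|v\|\le\jb z\|G(z)v\|\le C\|v\|,\qquad \|G(z)-(1+z)^{-1}\|\le C\jb z^{-2}.
\end{equation}
The constants depend only on $t_f$ and on an upper bound for $\|R\|$.
\end{lem}
\begin{proof}
Since $\re(z+1)^{-1}>0$, the form $(z+1)^{-1}\langle\D\lambda,\D\phi\rangle_\calX+\langle(z+R)\lambda,\phi\rangle_\calX$ is coercive on the functions in $\calY$ that vanish at both ends. Unique solvability follows from the Lax--Milgram lemma.

Write $z=\sigma+i\theta$, $h(\tau)=\|x(\tau)\|^2+\|\lambda(\tau)\|^2$ and $E=\int_0^{t_f}h\dd\tau$. Integrating the derivative of $\langle x,\lambda\rangle_X$ gives
\[
d\coloneqq\re\langle M(z)\xi,\xi\rangle=\sigma E+\|x\|_\calX^2+\langle R\lambda,\lambda\rangle_\calX,\qquad
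\im\langle M(z)\xi,\xi\rangle=\theta\bigl(\|\lambda\|_\calX^2-\|x\|_\calX^2\bigr).
\]
Furthermore,
\begin{equation}\label{eq:h}
|h'|=2\,|\re\langle(2\sigma+1+R)\lambda,x\rangle_X|\le(2\sigma+1+\|R\|)\,h,
\end{equation}
whence $h(0)\le\Lambda E+2d$ with $\Lambda=t_f^{-1}+1+\|R\|$. For \eqref{eq:M}, it remains to show $E\le Cd$. This is clear if $\sigma\ge1$. If $\sigma\le1$ and $|\theta|\le\Lambda$, it follows from $\|\lambda\|_\calX\le t_f|z+1|\|x\|_\calX$. If $|\theta|\ge\Lambda$, the formula for the imaginary part yields
\[
E\le2\|x\|_\calX^2+\tfrac1{2\Lambda}h(0)\le3d+\tfrac12E .
\]
This proves \eqref{eq:M}. Thus $M(z)$ is uniformly bounded and uniformly coercive. The equation $(z-\calS)w=\iota_3v$ consists of \eqref{eq:bvp} with $\xi=\lambda_0$ and of $z\lambda_0-x(0)=v$. Hence $G=(z+M)^{-1}$, which gives the first part of \eqref{eq:G}. The second follows from $G-(1+z)^{-1}=(1+z)^{-1}(I-M)G$.
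\end{proof}

To compare two plants, let $\tilde M$ belong to data $(\tilde A,\tilde R)$, where $\tilde A=A$ or $\dim X<\infty$. Let $(\tilde x,\tilde\lambda)$ solve the corresponding problem \eqref{eq:bvp} at the point $\bar z$ with boundary value $\tilde\xi$. Integrating the derivative of $\langle x,\tilde\lambda\rangle_X-\langle\lambda,\tilde x\rangle_X$, we find
\begin{equation}\label{eq:green}
\bigl\langle(M(z)-\tilde M(\bar z)^*)\xi,\tilde\xi\bigr\rangle=\langle(R-\tilde R)\lambda,\tilde\lambda\rangle_\calX+\langle(A-\tilde A)x,\tilde\lambda\rangle_\calX-\langle(A-\tilde A)\lambda,\tilde x\rangle_\calX .
\end{equation}
For equal data, this shows $M(\bar z)^*=M(z)$. In particular, $G(0)$ is self-adjoint and coercive.

\subsection{Short waves}
For a hyperbolic pHs, $M(z)$ and $G(z)$ act on the $k$-th mode as matrices $M_k(z)$ and $G_k(z)$. Let $R^{(j)}$, $M^{(j)}$, $G^{(j)}$ be the corresponding objects for the $j$-th characteristic block, and set $M_\infty=\bigoplus_jM^{(j)}$ and $G_\infty=\bigoplus_jG^{(j)}$.

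\begin{lem}\label{lem:avg}
Fix $\alpha,t_f>0$. There is $C>0$ such that, for $k\ne0$, $0\le\re z\le1$ and $|\im z|\le\gamma|k|/4$,
\[
\|M_k(z)-M_\infty(z)\|+\jb z^2\|G_k(z)-G_\infty(z)\|\le C/|k| .
\]
\end{lem}
\begin{proof}
We apply \eqref{eq:green} to $(A_k,R)$ and to $\tilde A=ikP_1+\sum_jQ_jP_0Q_j$, $\tilde R=\sum_jQ_jRQ_j$, with unit vectors $\xi,\tilde\xi$. On the $j$-th block of the second problem, the term $ikP_1$ merely multiplies solutions by $e^{ikc_j\tau}$. Hence $\tilde M=M_\infty$.

By \eqref{eq:M} and \eqref{eq:h}, the functions $x,\lambda,\tilde x,\tilde\lambda$ are bounded uniformly in $\tau$, $k$ and $z$. With $\theta=\im z$, the functions $y_j^\pm=Q_j(x\pm\lambda)$ and $\tilde y_l^\pm=Q_l(\tilde x\pm\tilde\lambda)$ therefore satisfy
\[
(y_j^\pm)'=i(kc_j\pm\theta)y_j^\pm+O(1),\qquad(\tilde y_l^\pm)'=i(kc_l\mp\theta)\tilde y_l^\pm+O(1).
\]
The matrices $R-\tilde R$ and $A_k-\tilde A$ are independent of $k$, and their diagonal blocks vanish. Thus the right-hand side of \eqref{eq:green} is a finite sum of integrals of functions $f=\langle Fy_j^{\pm},\tilde y_l^{\pm}\rangle$ with $j\ne l$, fixed matrices $F$ and independent signs. Each $f$ is bounded and satisfies $f'=i\Omega f+O(1)$ with a real constant $|\Omega|\ge\gamma|k|-2|\theta|\ge\gamma|k|/2$. Integrating this relation gives $\int_0^{t_f}f\dd\tau=O(1/|k|)$. The bound for $G_k-G_\infty=G_k(M_\infty-M_k)G_\infty$ now follows from \eqref{eq:G}.
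\end{proof}

\subsection{Small control weights}
The following result is the source of the instability. It concerns the feedback obtained by replacing the MPC gain $G(0)$ with the response at a nonzero frequency.

\begin{thm}\label{thm:frozen}
Let $\dim X<\infty$, suppose that $\ker B^*$ is not invariant under $A$, and let $\underline t>0$. Then there are $\theta_0,\alpha_0,\sigma_0>0$ such that, for $\theta=\pm\theta_0$, all $\alpha\le\alpha_0$ and all $t_f\ge\underline t$, the matrix
\[
K=A-RG(i\theta)
\]
has an eigenvalue with real part at least $2\sigma_0$.
\end{thm}
\begin{proof}
We use block notation with respect to $X_1=\ker B^*$ and $X_2=\ran B$. Then $A_{21}\ne0$, $A_{12}=-A_{21}^*$, and $R=\diag(0,\alpha^{-1}R_2)$ with $R_2$ positive definite and independent of $\alpha$. For $z=i\theta$ with $|\theta|\ge1$, put
\[
\mu=z(z+1)=-\theta^2+i\theta,\qquad\Gamma=(z+1)M(z),\qquad\text{so that}\quad G(z)=(z+1)(\mu+\Gamma)^{-1}.
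\]
The solution of \eqref{eq:bvp} satisfies $L\lambda\coloneqq-\D^2\lambda+\mu\lambda+(z+1)R\lambda=0$ and $\Gamma\xi=-\D\lambda(0)$. Hence, for all $\phi\in H^1$ with $\phi(t_f)=0$,
\begin{equation}\label{eq:form}
\langle\Gamma\xi,\phi(0)\rangle=b(\lambda,\phi)\coloneqq\langle\D\lambda,\D\phi\rangle_\calX+\mu\langle\lambda,\phi\rangle_\calX+(z+1)\langle R\lambda,\phi\rangle_\calX .
\end{equation}
Note that
\begin{equation}\label{eq:reim}
\im b(\phi,\phi)=\theta\bigl(\|\phi\|_\calX^2+\langle R\phi,\phi\rangle_\calX\bigr),\qquad\re b(\phi,\phi)\ge\|\D\phi\|_\calX^2-\theta^2\|\phi\|_\calX^2 .
\end{equation}
Fix a smooth real function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\underline t,\infty)$.

\emph{Step 1: $\|\Gamma_{11}\|\le C_1|\theta|$, with $C_1$ independent of $\theta$, $\alpha$ and $t_f\ge\underline t$.} For a unit vector $\xi\in X_1$, let $\phi_\xi(\tau)=\chi(\tau)e^{-z\tau}\xi$. Let $L^*$ denote $L$ with $z$ replaced by $\bar z$. We have $R\phi_\xi=0$, and the terms of order $\theta^2$ in $L\phi_\xi$ and $L^*\phi_\xi$ cancel. Therefore
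\[
\|L\phi_\xi\|_\calX+\|L^*\phi_\xi\|_\calX+\|\D\phi_\xi(0)\|\le C|\theta| .
\]
The function $\psi=\lambda-\phi_\xi$ vanishes at both ends, so $b(\psi,\psi)=-\langle L\phi_\xi,\psi\rangle_\calX$. The first identity in \eqref{eq:reim} gives $\|\psi\|_\calX\le C$, and thus $\|\lambda\|_\calX\le C$. For every unit vector $\xi'\in X_1$, integration by parts in \eqref{eq:form} now yields
\[
|\langle\Gamma\xi,\xi'\rangle|=\bigl|\langle\lambda,L^*\phi_{\xi'}\rangle_\calX-\langle\xi,\D\phi_{\xi'}(0)\rangle\bigr|\le C_1|\theta| .
\]
From now on, $\theta=\pm\theta_0$ with $\theta_0=3(1+C_1)$. Constants may depend on $\theta_0$, but not on $\alpha\le\min\{1,\underline t^2\}$ or $t_f\ge\underline t$.

\emph{Step 2: $\|\Gamma\|\le C\alpha^{-1/2}$ and $\|\Gamma_{21}-A_{21}\|\le C\alpha^{1/4}$.} Let $[\phi]^2=\|\D\phi\|_\calX^2+\|\phi\|_\calX^2+\langle R\phi,\phi\rangle_\calX$. Then $|b(\phi,\psi)|\le C[\phi][\psi]$, and $[\phi]^2\le C|b(\phi,\phi)|$ by \eqref{eq:reim}. If $\phi$ has the same boundary values as $\lambda$, then $b(\lambda,\lambda)=b(\lambda,\phi)$, and hence $[\lambda]\le C[\phi]$. For any $\xi\in X$, the function $\phi(\tau)=\max\{1-\tau/\sqrt\alpha,0\}\,\xi$ satisfies $[\phi]\le C\alpha^{-1/4}\|\xi\|$. Using such functions both to bound $[\lambda]$ and as test functions in \eqref{eq:form} gives the first claim.

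Now let $\xi\in X_1$ be a unit vector. The choice $\phi=\chi\xi$ shows $\|\lambda\|_{H^1}\le C$. The $X_2$-component $\lambda_2$ of $\lambda$ vanishes at both ends and solves
\[
-\lambda_2''+(1+i\theta)\alpha^{-1}R_2\lambda_2=\bigl(-2A\lambda'+A^2\lambda-\mu\lambda\bigr)_2,
\]
where the right-hand side is bounded in $\calX$. Testing with $\lambda_2$ and taking real parts, we obtain $\|\lambda_2\|_\calX\le C\alpha$ and $\|\lambda_2'\|_\calX\le C\alpha^{1/2}$. The equation then gives $\|\lambda_2''\|_\calX\le C$. Consequently,
\[
\|\lambda_2'(0)\|^2\le\underline t^{-1}\|\lambda_2'\|_\calX^2+2\|\lambda_2'\|_\calX\|\lambda_2''\|_\calX\le C\alpha^{1/2}.
\]
As $\Gamma_{21}\xi=A_{21}\xi-\lambda_2'(0)$, the second claim follows.

\emph{Step 3: The limiting spectrum.} Consider any sequence of parameters with $\alpha\to0$ and $t_f\ge\underline t$. By Step 1, along a subsequence $\Gamma_{11}\to\Gamma_1$ with $\|\Gamma_1\|\le C_1\theta_0$. The eigenvalues of $K$ are the points $\eta\in\CC$ at which
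\[
(\eta-K)(\mu+\Gamma)\diag(I,\alpha I)=\bigl[(\eta-A)(\mu+\Gamma)+(z+1)R\bigr]\diag(I,\alpha I)
\]
is singular. By Step 2, this matrix converges, locally uniformly in $\eta$, to
\[
\begin{bmatrix}(\eta-A_{11})(\mu+\Gamma_1)+A_{21}^*A_{21}&0\\ *&(z+1)R_2\end{bmatrix}.
\]
The choice of $\theta_0$ ensures $\mu+\Gamma_1=-\theta_0^2(I-T)$ with $\|T\|\le\frac13$. Hence the limit is singular exactly at the eigenvalues of
\[
K_1=A_{11}+\theta_0^{-2}A_{21}^*A_{21}(I-T)^{-1}.
\]
Since $A_{11}$ is skew-adjoint and $\|(I-T)^{-1}-I\|\le\frac12$, we have $\re\tr K_1\ge\frac12\theta_0^{-2}\tr(A_{21}^*A_{21})$. Thus $K_1$ has an eigenvalue with real part at least
\[
3\sigma_0\coloneqq\frac{\tr(A_{21}^*A_{21})}{2\theta_0^2\dim X_1}>0 .
\]
By Hurwitz's theorem, applied to the determinants, $K$ eventually has an eigenvalue with real part at least $2\sigma_0$ along the subsequence. As the sequence was arbitrary and $\sigma_0$ does not depend on it, $\alpha_0$ exists.
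\end{proof}

\section{Closed-loop: Limits of the suboptimal MPC controller}\label{sec:closed}
We first show that the exact MPC loop $\dot x_p=(A-RG(0))x_p$ is stable, so that the effects found below are caused by the interconnection alone. As usual for MPC without terminal conditions \cite{GrunPann}, we use the value function.

\begin{thm}\label{thm:reduced}
Under Assumption~\ref{ass:hautus}, $A-RG(0)$ generates an exponentially stable semigroup for all $\alpha,t_f>0$.
\end{thm}
\begin{proof}
Write $G_0=G(0)$. The optimal pair for the initial value $x_0$ solves \eqref{eq:bvp} with $z=0$, $x(0)=x_0$ and $\lambda(0)=-G_0x_0$. The function $V=-\re\langle x,\lambda\rangle_X$ satisfies $-V'=\|x\|^2+\langle R\lambda,\lambda\rangle$ and $V(t_f)=0$. From $\D\lambda=x$ we get $\|\lambda(\tau)\|^2\le(t_f-\tau)V(\tau)$. Together with $V\le\|x\|\|\lambda\|$, this gives
\[
V(\tau)\le(t_f-\tau)\|x(\tau)\|^2\le-(t_f-\tau)V'(\tau).
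\]
Hence $V(\tau)/(t_f-\tau)$ is nonincreasing, and therefore
\begin{equation}\label{eq:mono}
\|x(t_f)\|^2\le t_f^{-1}\langle G_0x_0,x_0\rangle\le\|x_0\|^2 .
\end{equation}
If $A$ is bounded, differentiation shows that $\|x\|^2-\langle R\lambda,\lambda\rangle-2\re\langle\lambda,Ax\rangle$ is constant in $\tau$. Thus
\begin{equation}\label{eq:ricc}
2\re\langle G_0x_0,(A-RG_0)x_0\rangle=-\tfrac1\alpha\|B^*G_0x_0\|^2-\|x_0\|^2+\|x(t_f)\|^2 .
\end{equation}
For unbounded $A$ and $x_0\in\dom A$, we obtain \eqref{eq:ricc} by spectral truncation of $A$. Indeed, $\hat\lambda=e^{-\tau A}\lambda$ solves the coercive problem $\hat\lambda''=e^{-\tau A}Re^{\tau A}\hat\lambda$, $\hat\lambda'(0)=x_0$, $\hat\lambda(t_f)=0$. The truncated coefficients are nonnegative, uniformly bounded and strongly convergent, so the solutions converge in $H^2$.

By \eqref{eq:mono}, $\Theta=I-t_f^{-1}G_0$ satisfies $0\le\Theta\le I$. Combining \eqref{eq:mono} and \eqref{eq:ricc}, we find along classical solutions
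\[
\tfrac{\mathrm d}{\mathrm dt}\langle G_0x_p,x_p\rangle\le-\tfrac1\alpha\|B^*G_0x_p\|^2-\|\Theta x_p\|^2 .
\]
By density, $B^*G_0x_p$ and $\Theta x_p$ are square integrable for every mild solution, and so is $B^*x_p=t_f^{-1}B^*G_0x_p+B^*\Theta x_p$. Now
\[
\dot x_p=(A-BB^*)x_p+B\bigl(B^*x_p-\tfrac1\alpha B^*G_0x_p\bigr)
\]
is an exponentially stable system with square integrable input. Thus $x_p$ is square integrable, and (S1) applies.
\end{proof}

\begin{rem}\label{rem:lyap}
The quadratic form $\vartheta(v)=\int_0^\infty\|e^{t(A-RG(0))}v\|^2\dd t$ is bounded. It is coercive, since $\|e^{t(A-RG(0))}v\|\ge e^{-t\|RG(0)\|}\|v\|$, and its derivative along the exact MPC loop is $-\|x_p\|^2$. Hence it satisfies the Lyapunov conditions of \cite[Assumption~5.1]{PGS} with $\psi_p=\|\cdot\|^2$.
\end{rem}

\subsection{The optimal decay rate}
On $Z=X\times\calW$, the unconstrained system \eqref{eq:loop} has the generator
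\[
\frakA_\varepsilon=\begin{bmatrix}A&R\iota_3^*\\-\varepsilon^{-1}\iota_3&\varepsilon^{-1}\calS\end{bmatrix},\qquad\text{with Schur complement}\quad\Delta_\varepsilon(s)=s-A+RG(\varepsilon s).
\]
Precisely, for $s\in\Cp$ the equation $(s-\frakA_\varepsilon)(v,w)=(f,g)$ is equivalent to
\begin{equation}\label{eq:schur}
\Delta_\varepsilon(s)v=f+\varepsilon R\iota_3^*(\varepsilon s-\calS)^{-1}g,\qquad w=(\varepsilon s-\calS)^{-1}(\varepsilon g-\iota_3v).
\end{equation}
We measure the decay of classical solutions by
\[
\varrho_\varepsilon(t)=\sup\bigl\{\|e^{t\frakA_\varepsilon}\Psi\|:\Psi\in\dom\frakA_\varepsilon,\ \|\Psi\|+\|\frakA_\varepsilon\Psi\|\le1\bigr\}.
\]
The closed loop is called \emph{stable with rate $t^{-1/2}$} if its semigroup is bounded and $\varrho_\varepsilon(t)=O(t^{-1/2})$. By density, this implies global asymptotic stability.

\begin{lem}\label{lem:crit}
Fix $\varepsilon>0$. If $\|v\|\le C\jb s^2\|\Delta_\varepsilon(s)v\|$ for all $s\in\Cp$ and $v\in\dom A$, then the closed loop is stable with rate $t^{-1/2}$.
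\end{lem}
\begin{proof}
The operator $\Delta_\varepsilon(s)$ is invertible for large real $s$, and hence on $\Cp$ by the method of continuity. By \eqref{eq:schur} and Lemma~\ref{lem:S}, $\|(s-\frakA_\varepsilon)^{-1}\|\le C\jb s^2$ on $\Cp$. In view of (S3), it remains to prove that the semigroup is bounded.

We compare with a passive interconnection. The operator $\Delta^0(s)=s-A+(1+\varepsilon s)^{-1}R$ is the Schur complement associated with
\[
\begin{bmatrix}A&-(R/\varepsilon)^{1/2}\\(R/\varepsilon)^{1/2}&-1/\varepsilon\end{bmatrix},
\]
which generates a contraction semigroup on $X\times X$. So $\Delta^0(s)^{-1}$ is the Laplace transform of a family of contractions. By \eqref{eq:G}, $\|\Delta^0(s)-\Delta_\varepsilon(s)\|\le C\jb s^{-2}$. Hence, in
\[
\Delta_\varepsilon(s)^{-1}=\bigl[I+\Delta_\varepsilon(s)^{-1}(\Delta^0(s)-\Delta_\varepsilon(s))\bigr]\Delta^0(s)^{-1},\qquad\re s>0,
\]
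the factor in brackets is uniformly bounded. For fixed $(f,g)$, the right-hand side of the first equation in \eqref{eq:schur} is a constant plus the Laplace transform of an integrable function. Applying $\Delta^0(s)^{-1}$ to it gives the Laplace transform of a bounded function. By Plancherel's theorem, $\sup_{\sigma>0}\sigma\int_\R\|v(\sigma+i\omega)\|^2\dd\omega<\infty$. The second equation in \eqref{eq:schur} gives the same bound for $w$.

The adjoint $\frakA_\varepsilon^*$ has the diagonal blocks $-A$ and $\calS^*/\varepsilon$, bounded off-diagonal blocks, and the Schur complement $\Delta_\varepsilon(\bar s)^*$. The same argument applies to it, with $\Delta^0(\bar s)^*$ in place of $\Delta^0(s)$. We conclude by (S2).
\end{proof}

\begin{thm}\label{thm:rate}
Let $\mathbb U=U$.
\begin{enumerate}
\item[(a)] If $A$ is unbounded, then $\limsup_{t\to\infty}t^{1/2}\varrho_\varepsilon(t)>0$ for all $t_f,\alpha,\varepsilon>0$. In particular, the closed loop is never exponentially stable.
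\item[(b)] Under Assumption~\ref{ass:hautus}, for every $t_f>0$ there is $\alpha_1>0$ such that the closed loop is stable with rate $t^{-1/2}$ for all $\alpha\ge\alpha_1$ and all $\varepsilon>0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) By \eqref{eq:G}, $\Delta_\varepsilon(i\omega)=i\omega-A-\frac{i}{\varepsilon\omega}R+O(\omega^{-2})$ as $|\omega|\to\infty$. Let $i\nu$ be a spectral point of $A$ with $|\nu|$ large. The skew-adjoint operator $A+\frac i{\varepsilon\nu}R$ has an approximate eigenvalue $i\omega$ with $|\omega-\nu|\le\|R\|/(\varepsilon|\nu|)$, and then $\omega^{-1}-\nu^{-1}=O(|\omega|^{-3})$. We obtain a sequence $|\omega|\to\infty$ and unit vectors $v$ with $\|\Delta_\varepsilon(i\omega)v\|\le C\omega^{-2}$. By \eqref{eq:schur}, the vectors $\Psi=(v,-(i\varepsilon\omega-\calS)^{-1}\iota_3v)$ and $\Phi=(i\omega-\frakA_\varepsilon)\Psi$ satisfy
\[
1\le\|\Psi\|\le C,\qquad\|\Phi\|\le C\omega^{-2}.
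\]
Fix $s_0$ in the resolvent set and put $Y=(s_0-\frakA_\varepsilon)^{-1}$. From $\Psi=(s_0-i\omega)Y\Psi+Y\Phi$ we get $\|Y\Psi\|\ge c/|\omega|$ for large $|\omega|$. On the other hand,
\[
Y\Psi=e^{t(\frakA_\varepsilon-i\omega)}Y\Psi+\int_0^te^{r(\frakA_\varepsilon-i\omega)}Y\Phi\dd r,
\qquad\text{so}\qquad
\frac c{|\omega|}\le C\varrho_\varepsilon(t)+\frac C{\omega^2}\int_0^t\varrho_\varepsilon(r)\dd r .
\]
If $\varrho_\varepsilon(t)=o(t^{-1/2})$, the right-hand side is $o(1/|\omega|)$ at $t=\omega^2$, a contradiction.

(b) Let $\alpha\ge1$, $s\in\Cp$ and $z=\varepsilon s$. The constants below are independent of $\alpha$, $\varepsilon$ and $s$. For the data $(A,0)$, the substitution $(x,\lambda)\mapsto e^{-\tau A}(x,\lambda)$ reduces \eqref{eq:bvp} to a scalar problem, so the associated operator is a scalar $M_0(z)$. By \eqref{eq:green} and \eqref{eq:M}, $\|M(z)-M_0(z)\|\le C/\alpha$. Hence $g=(z+M_0(z))^{-1}$ satisfies
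\[
|g|\le C,\qquad\re g\ge c\jb z^{-2},\qquad\|G(z)-g\|\le C\alpha^{-1}\jb z^{-2}.
\]
For $v\in\dom A$, put $f=(s-A+gR)v$. The real part of $\langle f,v\rangle$ gives $\|B^*v\|^2\le C\alpha\jb z^2\|f\|\|v\|$. Moreover,
\[
\|(i\im s-A)v\|\le\|(s-A)v\|\le\|f\|+C\|B^*v\| .
\]
Assumption~\ref{ass:hautus} and Young's inequality now yield
\[
\|v\|\le C\alpha\jb z^2\|f\|\le C\alpha\jb z^2\|\Delta_\varepsilon(s)v\|+C\alpha^{-1}\|v\| .
\]
For large $\alpha$, the last term is absorbed, and Lemma~\ref{lem:crit} applies for every $\varepsilon>0$.
\end{proof}

\subsection{Destabilization by fast optimization}
We come to the main result.

\begin{thm}\label{thm:main}
Consider a hyperbolic pHs that satisfies Assumption~\ref{ass:hautus}, and let $\mathbb U=U$.
\begin{enumerate}
\item[(a)] Suppose that $\ker B_0^\top$ contains an eigenvector of $P_1$, and let $\underline t>0$. Then there are $\alpha_0,\sigma_0,\beta>0$ with the following property. For all $\alpha\le\alpha_0$ and $t_f\ge\underline t$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, the generator $\frakA_\varepsilon$ has an eigenvalue $s$ with
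\[
\re s\ge\sigma_0
\]
and with an eigenfunction in the mode $k=\lceil\beta/\varepsilon\rceil$.
\item[(b)] Suppose that the system is strictly hyperbolic. Then for all $\alpha,t_f>0$ there is $\varepsilon_1>0$ such that the closed loop is stable with rate $t^{-1/2}$ for every $\varepsilon\in(0,\varepsilon_1]$.
\end{enumerate}
In particular, for $m=1$ the conclusion of \textup{(b)} holds if and only if the system is strictly hyperbolic. Otherwise, the conclusion of \textup{(a)} holds.
\end{thm}
\begin{proof}
On the $k$-th mode, $\Delta_\varepsilon(s)$ is the matrix $\Delta_{\varepsilon,k}(s)=s-A_k+RG_k(\varepsilon s)$.

(a) Choose $j$ such that $\ker(B^{(j)})^*=\ran Q_j\cap\ker B_0^\top$ is nontrivial. By Lemma~\ref{lem:hautus}, this space contains no eigenvector of $A^{(j)}$, so it is not invariant. Let $\theta_0,\alpha_0,\sigma_0$ be given by Theorem~\ref{thm:frozen} for $(A^{(j)},B^{(j)})$. Set $\beta=\theta_0/|c_j|$ and $\theta=\beta c_j=\pm\theta_0$, and fix $\alpha\le\alpha_0$ and $t_f\ge\underline t$.

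Let $k=\lceil\beta/\varepsilon\rceil$ and $s=ikc_j+\eta$ with $\re\eta>0$. As $\varepsilon\to0$, we have $\varepsilon s\to i\theta$. By Lemma~\ref{lem:avg}, $G_k(\varepsilon s)\to G_\infty(i\theta)$ locally uniformly in $\eta$. Consequently,
\[
\Bigl(Q_j+\sum_{l\ne j}\frac{Q_l}{ik(c_j-c_l)}\Bigr)\Delta_{\varepsilon,k}(ikc_j+\eta)\ \longrightarrow\ Q_j\bigl(\eta-P_0+RG_\infty(i\theta)\bigr)+(I-Q_j).
\]
The limit is block triangular. Since $G_\infty$ commutes with $Q_j$, its determinant equals
\[
\det\bigl(\eta-A^{(j)}+R^{(j)}G^{(j)}(i\theta)\bigr).
\]
By Theorem~\ref{thm:frozen}, this polynomial has a zero with $\re\eta\ge2\sigma_0$. By Hurwitz's theorem, for all sufficiently small $\varepsilon$ the matrix $\Delta_{\varepsilon,k}(s)$ is singular at some $s$ with $\re s\ge\sigma_0$. Now \eqref{eq:schur} provides the eigenfunction.

(b) By Lemma~\ref{lem:crit} and Parseval's identity, it suffices to find $\varepsilon_1,C>0$ with $\|v\|\le C\jb{\varepsilon s}^2\|\Delta_{\varepsilon,k}(s)v\|$ for all $\varepsilon\le\varepsilon_1$, $s\in\Cp$, $k$ and $v$. If there are none, we find a sequence $(\varepsilon,k,s,v)$ such that, with $z=\varepsilon s$,
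\begin{equation}\label{eq:contra}
\varepsilon\to0,\qquad\|v\|=1,\qquad\jb z^2\Delta_{\varepsilon,k}(s)v\to0 .
\end{equation}
In particular, $(s-A_k)v$ is bounded. If $k$ is bounded along a subsequence, then so is $s$, and $z\to0$. A limit point of $s$ is then an eigenvalue of $A-RG(0)$ in $\Cp$, which contradicts Theorem~\ref{thm:reduced}.

Hence $|k|\to\infty$, and we may assume \eqref{eq:branch}. Since $\varepsilon\to0$, eventually $\re z\le1$ and $|\im z|\le\gamma|k|/4$, so Lemma~\ref{lem:avg} applies. Put $\xi=\jb zG_k(z)v$. Then $c\le\|\xi\|\le C$ by \eqref{eq:G}. Moreover, $\xi=\jb zG_\infty(z)v+o(1)$, whence $(I-Q_j)\xi\to0$. Using $\jb zv=(z+M_k(z))\xi$ and $\re s\ge0$, we obtain
\[
\jb z^2\re\langle\Delta_{\varepsilon,k}(s)v,v\rangle\ge\re\langle R\xi,(z+M_k(z))\xi\rangle\ge\re\langle R\xi,M_k(z)\xi\rangle=R^{(j)}\re M^{(j)}(z)\,\|\xi\|^2+o(1).
\]
In the last step we used that $R^{(j)}$ and $M^{(j)}(z)$ are scalars, by strict hyperbolicity. We have $R^{(j)}>0$ by Lemma~\ref{lem:hautus} and $\re M^{(j)}(z)\ge c$ by \eqref{eq:M}. This contradicts \eqref{eq:contra}.

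Finally, if $m=1$, every eigenspace of $P_1$ of dimension at least two intersects $\ker B_0^\top$ nontrivially.
\end{proof}

\begin{rem}
The hypothesis of \textup{(a)} is the failure of the Shizuta--Kawashima condition \cite{SK} for the pair $(P_1,B_0B_0^\top)$. The instability does not depend on the plant being exactly lossless. Replace $A$ by $A-\delta I$, $0<\delta<\sigma_0$, in the plant equation and keep the controller. In the proof of \textup{(a)}, this only shifts the zeros of the limiting determinant by $-\delta$. Thus every sufficiently fast optimizer destabilizes a plant that is exponentially stable both without control and under exact MPC.
\end{rem}

\subsection{Control constraints and discretization}\label{sub:constraints}
We return to real-valued states and inputs. The \emph{$N$-th Galerkin truncation} of a hyperbolic pHs is the restriction of state and input to the modes $|k|\le N$, written in real orthonormal bases. It is a finite-dimensional lossless pHs. With arbitrary box constraints $\underline u_i<0<\overline u_i$ on its input coordinates, \eqref{eq:loop} is an instance of the system studied in \cite{PGS}. Let $\varepsilon_N$ be the supremum of all $\bar\varepsilon$ such that its origin is locally asymptotically stable for every $\varepsilon<\bar\varepsilon$.

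\begin{cor}\label{cor:constraints}
In the situation of Theorem~\ref{thm:main}\textup{(a)}, fix $\alpha\le\alpha_0$ and $t_f\ge\underline t$.
\begin{enumerate}
\item[(a)] Suppose that $\mathbb U$ contains all $u\in U$ of sufficiently small $L^\infty$-norm, as for pointwise box constraints. Then the origin of \eqref{eq:loop} is Lyapunov unstable for every $\varepsilon\le\varepsilon_0$. If $\mathbb U$ contains an $L^2$-ball around $0$, the exact MPC loop is nevertheless locally exponentially stable.
\item[(b)] The closed loop of the $N$-th Galerkin truncation is Lyapunov unstable for all $\varepsilon\in[\beta/N,\varepsilon_0]$. There is $c>0$ such that $c/N\le\varepsilon_N\le\beta/N$ for all large $N$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Let $\Psi$ be the eigenfunction from Theorem~\ref{thm:main}(a), scaled so that $\re\Psi\ne0$. It lies in a single mode, so its component $\lambda$ is bounded in $(\tau,\zeta)$. For small fixed $\delta>0$, both projections in \eqref{eq:loop} therefore act as the identity along $\delta\re(e^{st}\Psi)$, $t\le0$. This function is a solution of \eqref{eq:loop} that tends to zero as $t\to-\infty$ and is nonzero at $t=0$, which proves instability. By \eqref{eq:M} and \eqref{eq:h}, the unconstrained optimal control satisfies $\sup_\tau\|u(\tau)\|\le C\|x_0\|$. If $\mathbb U$ contains a ball, the exact MPC feedback is thus the unconstrained one near the origin, and Theorem~\ref{thm:reduced} applies.

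(b) For $\varepsilon\ge\beta/N$, the mode $\lceil\beta/\varepsilon\rceil$ is retained, and instability follows as in (a). For the lower bound, we use the threshold $\varepsilon^\star=\eta/(\gamma+\beta_1\beta_2)$ from the proof of \cite[Thm.~5.4]{PGS}, in the notation used there. As Lyapunov function we take $\vartheta$ from Remark~\ref{rem:lyap}, restricted to a small ball in the truncated space on which the constraints are inactive. The constants $\eta,\gamma,\beta_1$ depend only on $\alpha$ and on bounds for $\|\calA^{-1}\|$, $\|B\|$ and the form $\vartheta$, so they can be chosen independently of $N$. The constant $\beta_2$ is an $N$-independent multiple of the Lipschitz constant of the exact MPC loop on this ball, which is $O(N)$. Hence $\varepsilon_N\ge\varepsilon^\star\ge c/N$.
\end{proof}

In general, therefore, the order at which $\varepsilon^\star$ depends on the Lipschitz constant of the plant cannot be improved. Moreover, a structure-preserving spatial discretization need not admit a mesh-independent threshold.

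\section{Example: The Timoshenko beam}\label{sec:example}
Consider a hinged Timoshenko beam on $(0,\pi)$ with unit coefficients, deflection $q$, rotation angle $\varphi$ and a distributed moment as input:
\[
q_{tt}=(q_\zeta-\varphi)_\zeta,\qquad\varphi_{tt}=\varphi_{\zeta\zeta}+q_\zeta-\varphi+u_p,\qquad q=\varphi_\zeta=0\ \text{ at }\zeta=0,\pi .
\]
In the energy variables $x_p=(q_\zeta-\varphi,q_t,\varphi_\zeta,\varphi_t)$, this is the reflecting case of Definition~\ref{def:hyp} with
\[
P_1=\begin{bmatrix}0&1&0&0\\1&0&0&0\\0&0&0&1\\0&0&1&0\end{bmatrix},\quad
P_0=\begin{bmatrix}0&0&0&-1\\0&0&0&0\\0&0&0&0\\1&0&0&0\end{bmatrix},\quad
B_0=\begin{bmatrix}0\\0\\0\\1\end{bmatrix},\quad\Sigma=\diag(1,-1,-1,1).
\]
That one damping term suffices for equal wave speeds goes back to Soufyane \cite{Soufyane}. We check Assumption~\ref{ass:hautus} by Lemma~\ref{lem:hautus}. If $A_kv=i\omega v$ and $v_4=0$, then
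\[
kv_2=\omega v_1,\qquad kv_1=\omega v_2,\qquad\omega v_3=0,\qquad v_1=-ikv_3 .
\]
For $k\ge1$ this forces $v=0$. It also does so for $k=0$, where $v_2=v_3=0$. The speeds $\pm1$ are double. In the bases $(e_1\pm e_2)/\sqrt2$, $(e_4\pm e_3)/\sqrt2$, both characteristic blocks are the controllable oscillator
\[
A^{(\pm)}=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B^{(\pm)}=\frac1{\sqrt2}\begin{bmatrix}0\\1\end{bmatrix}.
\]
Fix any horizon and let $\mathbb U=U$. Exact MPC stabilizes the beam exponentially for every $\alpha$. For large $\alpha$, the interconnection is stable at every optimizer speed, with the optimal rate $t^{-1/2}$. For small $\alpha$, every sufficiently fast optimizer amplifies waves of length proportional to $\varepsilon$ at least like $e^{\sigma_0t}$.

For comparison, the string $q_{tt}=q_{\zeta\zeta}+u_p$ with free ends, written in the variables $(q_\zeta,q_t)$, satisfies the conditions of Lemma~\ref{lem:hautus} and has the simple speeds $\pm1$. There, fast optimization is stabilizing for all $\alpha$ and $t_f$.

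\section{Conclusion}
We have shown that exponential stability of the optimizer and of exact MPC does not imply stability of their interconnection for port-Hamiltonian PDEs, however fast the optimizer runs. For exactly controllable, lossless hyperbolic systems with constant coefficients, periodic or reflecting boundary conditions, energy cost and one unconstrained distributed input, the finite-dimensional principle holds for all horizons and weights exactly in the strictly hyperbolic case. Even then, exponential decay is replaced by the rate $t^{-1/2}$. The analysis leaves open the behavior between the weights $\alpha_0$ and $\alpha_1$, the extension of the dichotomy to variable coefficients and boundary control, and stability under active constraints.

\begin{thebibliography}{99}
\bibitem{Arias} G.~Arias, S.~Marx, and G.~Mazanti. Frequency domain approach for the stability analysis of a fast hyperbolic PDE coupled with a slow ODE. In \emph{62nd IEEE Conference on Decision and Control}, pages 1949--1954, 2023.
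\bibitem{BT} A.~Borichev and Y.~Tomilov. Optimal polynomial decay of functions and operator semigroups. \emph{Math. Ann.}, 347:455--478, 2010.
\bibitem{CerpaPrieur} E.~Cerpa and C.~Prieur. Effect of time scales on stability of coupled systems involving the wave equation. In \emph{56th IEEE Conference on Decision and Control}, pages 1236--1241, 2017.
\bibitem{Datko} R.~Datko. Extending a theorem of A.~M.~Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.}, 32:610--616, 1970.
\bibitem{DLP} R.~Datko, J.~Lagnese, and M.~P. Polis. An example on the effect of time delays in boundary feedback stabilization of wave equations. \emph{SIAM J. Control Optim.}, 24:152--156, 1986.
\bibitem{DiGregorio} S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano. Suboptimal and reduced-order MPC via timescale separation. arXiv:2606.24641, 2026.
\bibitem{Diehl} M.~Diehl, H.~G. Bock, and J.~P. Schl\"oder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. \emph{SIAM J. Control Optim.}, 43:1714--1736, 2005.
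\bibitem{GS} H.~Gernandt and M.~Schaller. Port-Hamiltonian structures in infinite-dimensional optimal control: Primal-dual gradient method and control-by-interconnection. \emph{Systems Control Lett.}, 197:106030, 2025.
\bibitem{Gomilko} A.~M. Gomilko. Conditions on the generator of a uniformly bounded $C_0$-semigroup. \emph{Funct. Anal. Appl.}, 33:294--296, 1999.
\bibitem{GrunPann} L.~Gr\"une and J.~Pannek. \emph{Nonlinear Model Predictive Control: Theory and Algorithms}. Springer, 2nd edition, 2017.
\bibitem{IftimeSchaft} O.~V. Iftime and A.~J. van~der Schaft. Well-posedness and strong convergence of infinite-dimensional port-Hamiltonian primal-dual gradient dynamics. arXiv:2610.16263, 2026.
\bibitem{Liu} K.~Liu. Locally distributed control and damping for the conservative systems. \emph{SIAM J. Control Optim.}, 35:1574--1590, 1997.
\bibitem{LRW} H.~Logemann, R.~Rebarber, and G.~Weiss. Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop. \emph{SIAM J. Control Optim.}, 34:572--600, 1996.
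\bibitem{Marx} S.~Marx. A singular perturbation result for infinite-dimensional coupled systems. arXiv:2403.11596, 2024.
\bibitem{Paunonen} L.~Paunonen. Stability and robust regulation of passive linear systems. \emph{SIAM J. Control Optim.}, 57:3827--3856, 2019.
\bibitem{PGS} T.~Preuster, H.~Gernandt, and M.~Schaller. Optimization-based control by interconnection of nonlinear port-Hamiltonian systems. arXiv:2602.06670, 2026.
\bibitem{ShiFeng} D.-H. Shi and D.-X. Feng. Characteristic conditions of the generation of $C_0$ semigroups in a Hilbert space. \emph{J. Math. Anal. Appl.}, 247:356--376, 2000.
\bibitem{SK} Y.~Shizuta and S.~Kawashima. Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation. \emph{Hokkaido Math. J.}, 14:249--275, 1985.
\bibitem{Soufyane} A.~Soufyane. Stabilisation de la poutre de Timoshenko. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 328:731--734, 1999.
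\bibitem{TangMazanti} Y.~Tang and G.~Mazanti. Stability analysis of coupled linear ODE-hyperbolic PDE systems with two time scales. \emph{Automatica}, 85:386--396, 2017.
\bibitem{TW} M.~Tucsnak and G.~Weiss. \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.
\bibitem{Schaft} A.~J. van~der Schaft. Suboptimal control by primal-dual gradient dynamics. arXiv:2606.18818, 2026.
\bibitem{Wehbe} A.~Wehbe. Rational energy decay rate for a wave equation with dynamical control. \emph{Appl. Math. Lett.}, 16:357--364, 2003.
\bibitem{Yoshida} K.~Yoshida, M.~Inoue, and T.~Hatanaka. Instant MPC for linear systems and dissipativity-based stability analysis. \emph{IEEE Control Syst. Lett.}, 3:811--816, 2019.
\bibitem{Zanelli} A.~Zanelli, Q.~Tran-Dinh, and M.~Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. \emph{Automatica}, 134:109901, 2021.
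\end{thebibliography}

\end{document}
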